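# FINITE MIXTURES WITH FIXED EFFECTS: THE EXACT NUMBER OF MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

This paper studies short panels in which each unit has its own regression coefficients, possibly its own error scale, and i.i.d. errors drawn from one of $K$ unknown distributions. The joint distribution of the $D$ individual effects and the latent type is nonparametric. We show that $2K-1+D$ measurements identify the entire model among those with at most $K$ types, with no rank, completeness, or genericity condition on the errors. The design must be known and have full column rank. Without a scale effect we require that no error characteristic function vanishes on an interval, and with one we require exponential moments. The bound is attained: the exact number is $2K$ with an individual intercept, and $2K+1$ with an individual intercept and scale. In these two cases, for outcomes with an exponential moment, $2K+2D$ measurements rule out every other mixture of i.i.d. sequences. With $2K+2$ and $2K+8$ measurements, respectively, the mixing proportions then have closed-form $\sqrt N$-consistent estimators.

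Keywords: completeness, finite mixture, fixed effects, Kotlarski's lemma, location-scale model, repeated measurements.

## I INTRODUCTION

Unobserved heterogeneity in short panels is usually handled in one of two ways. A finite mixture lets the whole distribution of the outcome differ across units, but allows only a few kinds of unit. A fixed-effect model allows a continuum of units, but its distributional analysis typically gives all of them the same error distribution.

Bonhomme, Jochmans, and Robin (2012, 2016) develop the first approach and, in their application, run into its limits. They report that log earnings appear to be a continuous mixture. The three types that they fit as an approximation differ most visibly in location and spread. This suggests a model in which location and spread vary freely across units, and in which types capture what remains, namely the shape of the risk that a unit faces. Can a short panel tell these sources of heterogeneity apart, and how short can it be?

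We answer this question for the model $y_t=z_t'\alpha+\sigma\varepsilon_t$. The errors are i.i.d. draws from one of $K$ unknown distributions, and the individual effects may depend on the type in any way. Let $D$ be the number of effects. Under a full-rank design and a regularity condition (on characteristic functions if $\sigma$ is fixed, on tails if it is not), everything is identified as soon as

$$T\ge 2K-1+D .$$

Without effects the known answer is $2K-1$. Each effect therefore costs at most one measurement, however many types there are. Explicit examples show that this cost is incurred, for every $K$, in the intercept model and in the location-scale model.

The result rests on a completeness theorem that holds for arbitrary distinct error distributions satisfying the regularity condition. Its proof adapts a classical fact about finite sets of points: the dimension of the space of polynomials of degree at most $t$ on such a set rises with $t$ until it is maximal. With continuous effects the relevant dimensions are infinite, and the task is to find a substitute that is still an integer. For location effects the Fourier transform supplies one. It does not when there is also a scale effect, because shifts and rescalings do not commute. There we weight polynomial statistics by a variable real power of a residual, and measure the growth rate of the space of their conditional means.

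For the intercept and location-scale models with light-tailed outcomes we go further. A few more measurements identify the model against arbitrary heterogeneity, so that the number of types need not be bounded in advance. A few more also make the rank condition behind the diagonalization estimator of Bonhomme, Jochmans, and Robin hold automatically.

The closest earlier results cover either no effects or one type. Vandermeulen and Scott (2019) proved that $2K-1$ measurements are necessary and sufficient without effects, extending the binomial case in Teicher (1963). Fewer suffice under linear-independence conditions (Hall and Zhou, 2003; Allman, Matias, and Rhodes, 2009; Vandermeulen and Saitenmacher, 2022). For one type and an intercept, the sufficiency of two measurements is the lemma of Kotlarski (1967); see also Evdokimov and White (2012). Arellano and Bonhomme (2012) treat random coefficients. They allow some serial dependence, which we do not, but their distributional results take the errors to be independent of the coefficients. Gu and Koenker (2017) allow individual means and variances with normal errors. Hu and Schennach (2008) allow general continuous latent variables and assume completeness.

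One could also remove the effects within disjoint blocks of periods and treat each block as one measurement. For an intercept, this route uses blocks of three, and hence $6K-3$ periods, to recover the error distributions. The corresponding results for a scale effect (Prokhorov, 1965) use longer blocks. Our argument pays for the effects once, rather than once per block.

Section II states the identification results and Section III turns to estimation. Appendix A states four lemmata, and Appendix B contains the proofs.

## II IDENTIFICATION

We observe $y\equiv(y_1,\dots,y_T)'$, where

$$y_t=z_t'\alpha+\sigma\varepsilon_t,\qquad t=1,\dots,T. \tag{2.1}$$

The $T\times d$ matrix $Z\equiv(z_1,\dots,z_T)'$ is known and has rank $d\ge1$. If the regressors are random and strictly exogenous, all statements are conditional on their value. The *intercept design* has $d=1$ and $z_t=1$. We consider two versions of (2.1).

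- In **Model L**, $\sigma=1$. The individual effect is $\vartheta\equiv\alpha$, and $D\equiv d$.
- In **Model S**, $\sigma>0$ is unit specific. The individual effect is $\vartheta\equiv(\alpha,\sigma)$, and $D\equiv d+1$.

Each unit also has a latent type $x\in\{1,\dots,K\}$. Let $\omega_k\equiv\Pr[x=k]>0$, and let $\nu_k$ be the distribution of $\vartheta$ given $x=k$.

**Assumption 2.1 (Types).** *Given $x=k$ and $\vartheta$, the errors are i.i.d. with distribution $F_k$. The $F_k$ are distinct and normalized. In Model L the lowest median of $F_k$ is zero. In Model S, $F_k$ has mean zero and variance one.*

We call the $F_k$ *shapes* and write $\phi_k$ for their characteristic functions. They may be continuous or discrete. The finite mixture of Bonhomme, Jochmans, and Robin (2012) is the intercept design with finitely supported $\nu_k$.

A finite measure $\nu$ has an *exponential moment* if $\int e^{c\|w\|}\,\mathrm d\nu(w)<\infty$ for some $c>0$.

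**Assumption 2.2 (Regularity).** *In Model L, no $\phi_k$ vanishes on an open interval. In Model S, every $F_k$ and every $\nu_k$ has an exponential moment.*

In Model L this places no restriction on the effects and requires no moments. In both models it holds automatically if $y$ has an exponential moment (Lemma A.1), and so in particular if $y$ is bounded.

A *structure* is a collection $(\omega_k,F_k,\nu_k)_{k\le K}$ that satisfies Assumptions 2.1 and 2.2.

**Theorem 2.1 (Identification).** *In either model, let two structures with $K$ and $K'$ types generate the same distribution of $y$. If $T\ge K+K'-1+D$, they coincide up to relabeling. Hence, if*

$$T\ge 2K-1+D,$$

*the number of types, the mixing proportions, the shapes, and the distributions of the effects are identified among all structures with at most $K$ types.*

The theorem follows from a linear statement. Write $P_{k,\vartheta}$ for the distribution of $y$ given $x=k$ and $\vartheta$.

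**Theorem 2.2 (Completeness).** *Let $F_1,\dots,F_m$ be shapes as in Assumptions 2.1 and 2.2, and let $T\ge m-1+D$. Let $\eta_1,\dots,\eta_m$ be finite signed measures on the space of effects. In Model S, let each $|\eta_k|$ have an exponential moment. Then*

$$\sum_{k=1}^m\int P_{k,\vartheta}\,\mathrm d\eta_k(\vartheta)=0\quad\Longrightarrow\quad\eta_1=\dots=\eta_m=0 .$$

To obtain Theorem 2.1, list the $m\le K+K'$ shapes that occur in either structure. For each, let $\eta_k$ be the difference between the measures $\omega_k\nu_k$ that the two structures attach to it, an absent shape receiving the zero measure. Theorem 2.2 says that all these differences vanish.

With a single measurement, completeness fails even for one normal location-scale family (Teicher, 1960). By Theorem 2.2, $m+1$ measurements restore it, within the class of light-tailed mixing measures, for any $m$ light-tailed location-scale families taken together.

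Neither theorem can be improved in general.

**Theorem 2.3 (Sharpness).** *In either model, and for all $K\ge1$ and $d\ge1$, there is a design of rank $d$ with $T=2K-2+D$ under which two $K$-type structures with no shape in common generate the same distribution of $y$. The shapes have densities and $y$ has an exponential moment. For $d=1$ the design is the intercept design.*

The exact worst-case numbers of measurements are thus as follows.

| Individual effects | Measurements | Source |
|---|---|---|
| None | $2K-1$ | Vandermeulen and Scott (2019) |
| Location | $2K$ | Theorems 2.1 and 2.3 |
| Location and scale | $2K+1$ | Theorems 2.1 and 2.3 |

We do not claim that the bound is attained by every design.

Theorem 2.1 compares structures within the model. One may instead suspect that the shapes vary continuously too, or that (2.1) is misspecified. Under the intercept design, a structure induces a *mixing measure* $\mu_0$ on the set of probability distributions on $\mathbb R$. It is the law of the conditional distribution of $y_1$ given $(x,\vartheta)$. For any mixing measure $\mu$, let $P_\mu\equiv\int P^{\otimes T}\mathrm d\mu(P)$. The distribution of $y$ is then $P_{\mu_0}$.

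**Theorem 2.4 (Unrestricted heterogeneity).** *Consider a $K$-type structure under the intercept design, and let $y$ have an exponential moment. If $T\ge2K+2D$, then $\mu_0$ is the only mixing measure $\mu$ for which $P_\mu=P_{\mu_0}$.*

The competitors here include every model $y_t=g(a,e_t)$ with heterogeneity $a$ of any dimension and i.i.d. shocks $e_t$ that are independent of $a$. Vandermeulen and Scott (2019) call this property determinedness and establish it for finite mixtures at $T=2K$. Newman (2026) studies it for general mixing measures under the name of rigidity. Our proof combines the lemmata behind Theorem 2.2 with the familiar device of multiplying a statistic by its copy on a second block of periods.

## III ESTIMATION

In this section the design is the intercept design, $y$ has an exponential moment, and $N$ independent units are observed.

### 3.1 Mixing measure

Let $\widehat P$ be the empirical distribution of $y$, and let $\mathcal D$ be the bounded-Lipschitz metric. For a set $\mathscr G$ of mixing measures, choose $\widehat\mu\in\mathscr G$ such that

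$$\mathcal D(\widehat P,P_{\widehat\mu})\le\inf_{\mu\in\mathscr G}\mathcal D(\widehat P,P_\mu)+1/N .$$

**Theorem 3.1 (Consistency).** *Almost surely, $\widehat\mu$ converges weakly to $\mu_0$ in each of the following cases.*

*(i) $T\ge2K-1+D$, and $\mathscr G$ is a weakly compact set that contains $\mu_0$ and whose members are induced by structures with at most $K$ types.*

*(ii) $T\ge2K+2D$, and the weak closure of $\mathscr G$ contains $\mu_0$.*

In (ii) we may take $\mathscr G$ to be the set of all finite mixtures. Discretization then recovers the continuous heterogeneity at fixed $T$, without any use of $K$ or of (2.1).

### 3.2 Mixing proportions and functionals

Now take $K$ as known. Let $n\equiv K$ in Model L and $n\equiv K+2$ in Model S. Form disjoint blocks of measurements $y_A,y_B,y_C$ of lengths $n$, $n$, and $2D$. For $w\in\mathbb R^n$ let $r\equiv w-w_1\iota$, where $\iota$ is a vector of ones. For $s\in\mathbb R$ and $u\in\mathbb R^n$, define

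$$\chi_u(w)\equiv\begin{cases}\exp(\mathrm isw_1+\mathrm iu'r)&\text{in Model L},\\ \|r\|^{\mathrm is}\exp(\mathrm iu'r/\|r\|)&\text{in Model S}.\end{cases} \tag{3.1}$$

Here and below, an expression containing a complex power of zero is read as zero. Stack $\chi_{u_1},\dots,\chi_{u_K}$ into a vector $\chi$. Let $\Gamma$ be the $K\times K$ matrix whose $k$th column, $\gamma_k$, is the mean of $\chi$ under $F_k^{\otimes n}$. Then

$$\mathbb E[\chi(y_A)\mid x=k,\vartheta]=\zeta\gamma_k ,$$

where $\zeta\equiv e^{\mathrm is\alpha}$ in Model L and $\zeta\equiv\sigma^{\mathrm is}$ in Model S. Because $|\zeta|=1$, the effects cancel between the first two blocks. Writing $\delta_k[g]\equiv\mathbb E[g(y_C)\mid x=k]$, we obtain

$$\Sigma[g]\equiv\mathbb E[\chi(y_A)\chi(y_B)^*g(y_C)]=\Gamma\,\mathrm{diag}\big[\omega_k\delta_k[g]\big]\,\Gamma^* . \tag{3.2}$$

This is a simultaneous-diagonalization system of the kind used by Bonhomme, Jochmans, and Robin (2012).

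Three choices of $g$ are needed to solve it. Let $g_0\equiv\exp(\mathrm iu_0'y_C)$. Let $g_1\equiv\exp(\mathrm isy_{C1})$ in Model L and $g_1\equiv|y_{C1}-y_{C2}|^{\mathrm is}$ in Model S. Let $g_2$ be $g_1$ times the conjugate of the same function of the second half of $y_C$.

Suppose that $\Gamma$ is invertible, the $\delta_k[g_0]$ are distinct, and the $\delta_k[g_1]$ are nonzero. Then the left eigenvectors $b_k$ of $\Sigma[g_0]\Sigma[1]^{-1}$ are proportional to the rows of $\Gamma^{-1}$, and

$$\delta_k[g]=\frac{b_k\Sigma[g]b_k^*}{b_k\Sigma[1]b_k^*},\qquad \omega_k=\frac{|b_k\mathbb E[\chi(y_A)]|^2}{b_k\Sigma[1]b_k^*}\;\frac{\delta_k[g_2]}{|\delta_k[g_1]|^2}. \tag{3.3}$$

The estimators replace expectations by sample means.

**Theorem 3.2 (Parametric rate).** *Let $T\ge2K+2$ in Model L and $T\ge2K+8$ in Model S. For each structure, the three conditions above hold for Lebesgue-almost every $(s,u_0,\dots,u_K)$. For such a choice, and any finite set of functions $g$ with $\mathbb E|g(y_C)|^2<\infty$, the estimators of $\omega_k$ and $\delta_k[g]$ are, up to relabeling, $\sqrt N$-consistent and jointly asymptotically normal.*

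The constants $(s,u_0,\dots,u_K)$ may therefore be drawn from any density. The result is pointwise in the structure and makes no claim of uniformity as shapes approach one another.

## IV CONCLUSION

Latent types and continuous individual effects can be separated nonparametrically in a short panel. Under Assumptions 2.1 and 2.2, adding $D$ effects to a $K$-type mixture raises the worst-case number of measurements from $2K-1$ to $2K-1+D$.

Several questions remain. We have not derived convergence rates for the densities of the errors and effects. We do not know whether the panel lengths in Theorems 2.4 and 3.2 are minimal. Unit-specific persistence in the errors also lies outside the present argument.

## APPENDIX A: AUXILIARY RESULTS

**Lemma A.1 (Tails).** *If Assumption 2.1 holds and $y$ has an exponential moment, then every $F_k$ has an exponential moment and Assumption 2.2 holds.*

The remaining lemmata concern only the shapes. Fix distinct normalized $F_1,\dots,F_m$ that satisfy Assumption 2.2. Write $\mathbb E_k$ for expectation over errors that are i.i.d. $F_k$. Order the periods so that $z_1,\dots,z_d$ are linearly independent.

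In Model L, for $d\le t\le T$ and $s\in\mathbb R^d$, let

$$V_t(s)\equiv\mathrm{span}\Big\{\big(\phi_k(u_1)\cdots\phi_k(u_t)\big)_{k\le m}:\ u_1z_1+\dots+u_tz_t=s\Big\}\subset\mathbb C^m .$$

**Lemma A.2 (Rank growth).** *In Model L, $\dim V_t(s)\ge\min\{m,t-d+1\}$ on an open dense set of $s$.*

In Model S, fix $v\ne0$ with $Z'v=0$ and $v_t=0$ for $t>d+1$. For a homogeneous polynomial $Q$ and a real number $p>\deg Q$, let

$$\varphi_{Q,p}(y)\equiv|v'y|^{p-\deg Q}\,Q(y).$$

**Lemma A.3 (Unbiased statistics).** *In Model S let $T\ge m+d$. Fix $k\le m$ and a multi-index $j\in\mathbb N_0^d$. For all sufficiently large $p$ outside a closed discrete set, there is a finite linear combination $\varphi$ of the $\varphi_{Q,p}$ such that*

$$\mathbb E_l[\varphi(Z\alpha+\sigma\varepsilon)]=\alpha^j\sigma^{p-|j|}\,1\{l=k\}\qquad\text{for all }l,\alpha,\sigma .$$

**Lemma A.4 (Automatic rank condition).** *Take the intercept design and $m$ shapes with exponential moments. Define $\Gamma$ as in Section 3.2, with $m$ in place of $K$. Then $\Gamma$ is invertible for almost every $(s,u_1,\dots,u_m)$.*

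## APPENDIX B: PROOFS

**Proof of Lemma A.1.** Fix a type $k$. For some $c>0$ and some value of the effects, $\mathbb E_k\exp(c\|Z\alpha+\sigma\varepsilon\|)$ is finite. So $F_k$ has an exponential moment, and $\phi_k$ is real analytic and has isolated zeros.

In Model S, $Z\alpha=\mathbb E[y\mid x,\vartheta]$ has an exponential moment by Jensen's inequality. Hence so do $\alpha$ and $\sigma\varepsilon=y-Z\alpha$. Applying Jensen's inequality to $\sigma\,\mathbb E_k|\varepsilon_1|=\mathbb E[|\sigma\varepsilon_1|\mid x=k,\vartheta]$ gives the same for $\sigma$. □

**Proof of Lemma A.2.** Let $\Delta(u)\equiv\mathrm{diag}[\phi_k(u)]$, and let $\mathscr N$ be the set of $u$ at which it is invertible. This set is open and dense and contains zero.

The constraint in the definition of $V_t(s)$ makes $u_1,\dots,u_d$ continuous functions of $s$ and of the other frequencies. So $\dim V_t(s)$ is lower semicontinuous, and only density needs proof. With $z\equiv z_{t+1}$,

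$$\Delta(u)V_t(s-uz)\subset V_{t+1}(s). \tag{B.1}$$

In particular $V_t(s)\subset V_{t+1}(s)$. On an open dense set, $V_d(s)$ contains a vector with no zero entry. This proves the case $t=d$.

Assume the claim for $t$. We may suppose that $h\equiv t-d+1<m$. Let $U$ be an open dense set on which $V_t(s)$ has dimension at least $h$ and contains a vector with no zero entry. Suppose that the claim fails for $t+1$. Then there is a ball $B\subset U$ on which $V_{t+1}(s)=V_t(s)$ has dimension $h$. By a dimension count, (B.1) is an equality whenever $s\in B$, $u\in\mathscr N$, and $s-uz\in U$.

Choose $\epsilon>0$ and a ball $B'$ such that $(-\epsilon,\epsilon)\subset\mathscr N$ and $B'+az\subset B$ for $|a|<\epsilon$. Let $s\in B'$, $u\in\mathscr N$, $s-uz\in U$, and $|a|<\epsilon$. Then

$$\Delta(u+a)\Delta(u)^{-1}V_t(s)=\Delta(u+a)V_t(s-uz)\subset V_{t+1}(s+az)=\Delta(a)V_t(s).$$

So the diagonal matrix $C(u,a)\equiv\Delta(a)^{-1}\Delta(u+a)\Delta(u)^{-1}$ maps $V_t(s)$ into itself.

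These matrices separate the coordinates. To see this, suppose that entries $k$ and $l$ agree for all $u\in\mathscr N$ and $|a|<\epsilon$. Then $f\equiv\phi_k/\phi_l$ satisfies $f(u+a)=f(u)f(a)$ whenever $u$ and $u+a$ lie in $\mathscr N$. By continuity and Hermitian symmetry, $f(a)=e^{\mathrm ica}$ on $(-\epsilon,\epsilon)$ for some real $c$. Every point of $\mathscr N$ can be reached from zero by steps shorter than $\epsilon$ that land in $\mathscr N$, so $f(u)=e^{\mathrm icu}$ on $\mathscr N$. Thus $F_k$ is a translate of $F_l$, and the normalization gives $k=l$.

Choose finitely many pairs $(u,a)$ that together separate all coordinates. Because $U$ is open and dense, some $s\in B'$ has $s-uz\in U$ for each of them. The matrices $C(u,a)$ and the identity generate the algebra of all diagonal matrices, which therefore preserves $V_t(s)$. As $V_t(s)$ contains a vector with no zero entry, it equals $\mathbb C^m$. This contradicts $h<m$. □

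**Proof of Lemma A.3.** *Step 1: the space of conditional means.* Consider functions of $p$ that are real analytic on some half-line $(p_0,\infty)$, and identify those that agree for large $p$. They form an integral domain. Let $\mathbb F$ be its field of fractions. All dimensions in this proof are over $\mathbb F$.

The shift $(\tau c)(p)\equiv c(p-1)$ is an automorphism of $\mathbb F$. Let it act coefficientwise on $\mathbb F[\beta]^m$, where $\beta=(\beta_1,\dots,\beta_d)$. An additive map $A$ is $\tau^r$-*semilinear* if $A(cw)=\tau^r(c)A(w)$ for all $c\in\mathbb F$. Images and preimages of subspaces under such maps are subspaces, and the rank-nullity formula holds.

For homogeneous $Q$, define $H_Q\in\mathbb F[\beta]^m$ by

$$H_{Q,k}(p,\beta)\equiv\mathbb E_k\big[|v'\varepsilon|^{p-\deg Q}Q(Z\beta+\varepsilon)\big].$$

Its coefficients are analytic for $p>\deg Q$. Since $v'Z=0$,

$$\mathbb E_k[\varphi_{Q,p}(Z\alpha+\sigma\varepsilon)]=\sigma^pH_{Q,k}(p,\alpha/\sigma). \tag{B.2}$$

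For $d+1\le t\le T$, let $W_t$ be the span of the $H_Q$ with $Q$ a function of $y_1,\dots,y_t$. Then $W_t\subset W_{t+1}$.

It suffices to show that $W_T=\mathbb F[\beta]^m$. Indeed, with $\mathsf e_k$ the $k$th unit vector, we can then write $\beta^j\mathsf e_k=\sum_Qc_QH_Q$ as a finite sum. By (B.2), $\varphi\equiv\sum_Qc_Q(p)\varphi_{Q,p}$ has the required mean for all large $p$ at which no denominator vanishes.

The spaces $W_t$ have two closure properties. First, let $Q_l$ be the derivative of $Q$ along the $l$th column of $Z$. Then $\partial H_Q/\partial\beta_l=\tau H_{Q_l}$, so

$$\tau^{-1}\frac{\partial}{\partial\beta_l}W_t\subset W_t. \tag{B.3}$$

Second, let $M_r\equiv\mathrm{diag}\big[\mathbb E_k(z_{t+1}'\beta+\varepsilon_{t+1})^r\big]$. The error $\varepsilon_{t+1}$ is independent of $\varepsilon_1,\dots,\varepsilon_t$, and hence of $v'\varepsilon$. So $H_{Qy_{t+1}^r}=M_r\tau^rH_Q$, and

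$$M_r\tau^rW_t\subset W_{t+1}. \tag{B.4}$$

*Step 2: an integer rank.* We count dimensions by leading monomials, as in the theory of Hilbert functions (Cox, Little, and O'Shea, 2015, Chapter 9). Order the monomials $\beta^j$ by degree and then lexicographically. For a subspace $Y\subset\mathbb F[\beta]^m$, let $L(Y,j)\subset\mathbb F^m$ consist of the coefficients of $\beta^j$ in those elements of $Y$ that contain no higher monomial. Let $Y^{(n)}$ consist of the elements of degree at most $n$. Filtering by monomials gives

$$\dim Y^{(n)}=\sum_{|j|\le n}\dim L(Y,j). \tag{B.5}$$

Put $\Lambda_t(j)\equiv\tau^{-|j|}L(W_t,j)$. By (B.3), raising any coordinate of $j$ by one replaces $\Lambda_t(j)$ by a subspace of itself. Choose $j_0$ to minimize $\dim\Lambda_t(j)$, and let $\Lambda_t\equiv\Lambda_t(j_0)$ and $h_t\equiv\dim\Lambda_t$. Then $\Lambda_t(j)=\Lambda_t$ whenever $j\ge j_0$ coordinatewise, and $\Lambda_t=\Lambda_t(j+j_0)\subset\Lambda_t(j)$ for every $j$. Only $O(n^{d-1})$ indices with $|j|\le n$ violate $j\ge j_0$. Hence

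$$\dim W_t^{(n)}=h_t\binom{n+d}{d}+O(n^{d-1}). \tag{B.6}$$

In particular $h_t\le h_{t+1}$.

Let $a(y)$ be the linear function of $y_1,\dots,y_d$ that satisfies $a(Z\beta)=\beta$. For $Q=a(y)^j$, the leading term of $H_Q$ is $\beta^j\tau^{|j|}c^0$, where

$$c^0_k(p)\equiv\mathbb E_k|v'\varepsilon|^p>0 .$$

So $c^0\in\Lambda_t$, and $h_{d+1}\ge1$.

*Step 3: consequences of a stalled rank.* Suppose that $h_{t+1}=h_t$, and write $W\equiv W_t$. Call a map $A$ of $\mathbb F[\beta]^m$ into itself *admissible of weight $r$* if it is $\tau^r$-semilinear, raises degrees by at most $r$, and

$$Y_n(A)\equiv\{w\in W^{(n)}:Aw\in W\}$$

has codimension $O(n^{d-1})$ in $W^{(n)}$.

The map $M_r\tau^r$ is admissible. Indeed, by (B.4), $Y_n(M_r\tau^r)$ is the kernel of a semilinear map into $W_{t+1}^{(n+r)}/W^{(n+r)}$, and by (B.6) this quotient has dimension $O(n^{d-1})$.

Real linear combinations of admissible maps of equal weight are admissible. So are compositions, with the weights adding. For if $A$ has weight $r$, then $Y_n(A'A)$ contains every $w\in Y_n(A)$ with $Aw\in Y_{n+r}(A')$, and these form a subspace of codimension $O(n^{d-1})$.

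The $r$th cumulant of a random variable is a linear combination of products of moments whose orders sum to $r$. For $r\ge2$, the $r$th cumulant of $z_{t+1}'\beta+\varepsilon_{t+1}$ is the $r$th cumulant $\kappa_{kr}$ of $F_k$. Since $\tau$ commutes with every $M_r$, it follows that $C_r\tau^r$ is admissible, where $C_r\equiv\mathrm{diag}[\kappa_{kr}]$.

By (B.5), $L(Y_n(C_r\tau^r),j)=L(W,j)$ for all but $O(n^{d-1})$ indices with $|j|\le n$. For large $n$, equality therefore holds at some $j\ge j_0$. The map $C_r\tau^r$ acts on each coefficient separately, so it sends this $L(W,j)$ into itself. Thus

$$C_r\tau^r\Lambda_t\subset\Lambda_t,\qquad r\ge2. \tag{B.7}$$

*Step 4: a stalled rank is full.* All variances equal one, so $C_2$ is the identity. By (B.7) and a dimension count, $\tau^2\Lambda_t=\Lambda_t$. Hence $\Lambda_t$ is preserved by $C_r$ for even $r$, and by $C_rC_{r'}$ for odd $r,r'\ge3$.

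Group together the indices that these matrices do not separate. Two shapes in one group have the same even cumulants, and their sequences of odd cumulants are equal or opposite. The shapes are distinct and determined by their moments. So a group is either a single shape, or an asymmetric shape together with its mirror image.

The coordinate projection onto a group is a polynomial in the above matrices, and so preserves $\Lambda_t$. Apply it to $c^0$. A group $\{k\}$ gives $\mathsf e_k\in\Lambda_t$. A group $\{k,l\}$ has $c^0_k=c^0_l$ and gives $\mathsf e_k+\mathsf e_l\in\Lambda_t$. In that case choose an odd $r\ge3$ with $\kappa_{kr}\ne0$. By (B.7), $\kappa_{kr}(\mathsf e_k-\mathsf e_l)\in\Lambda_t$ as well. Therefore $h_t=m$.

We have shown that $h_t$ increases strictly until it equals $m$. As $h_{d+1}\ge1$ and $T\ge m+d$, we get $h_T=m$. Then $L(W_T,j)=\mathbb F^m$ for all $j$, and (B.5) gives $W_T=\mathbb F[\beta]^m$. □

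**Proof of Lemma A.4.** In Model L, $\det\Gamma$ is real analytic in $(s,u_1,\dots,u_m)$. The functions (3.1) range over all frequency vectors whose coordinates sum to $s$. So Lemma A.2, with $t=m$, shows that the determinant is not identically zero.

In Model S, let $\Gamma(p)$ be the matrix obtained on replacing $\mathrm is$ by a complex $p$ with $\mathrm{Re}\,p\ge0$. By Lemma A.3, for some real $p>0$ there are statistics $\varphi_1,\dots,\varphi_m$ of $m+1$ measurements with conditional means $\sigma^p1\{x=k\}$. They are continuous and positively homogeneous of degree $p$. Conditioning on $\varepsilon_1$, which acts as an intercept, gives

$$\mathbb E_l[\varphi_k(\varepsilon_2-\varepsilon_1,\dots,\varepsilon_{m+2}-\varepsilon_1)]=1\{l=k\}.$$

With $r\equiv\varepsilon-\varepsilon_1\iota$, the $m$ measures $A\mapsto\mathbb E_l[\|r\|^p1\{r/\|r\|\in A\}]$ on the unit sphere are therefore linearly independent. So are their Fourier transforms. Thus $\det\Gamma(p)\ne0$ for some $(u_1,\dots,u_m)$, and by analyticity for almost all.

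Fix such a choice. The function $p\mapsto\det\Gamma(p)$ is analytic for $\mathrm{Re}\,p>0$ and not identically zero. It is bounded and continuous on the strip $0\le\mathrm{Re}\,p\le1$. A bounded analytic function on a disc that is not identically zero has nonzero boundary values almost everywhere (Rudin, 1987, Theorem 17.18). By conformal mapping the same holds on a strip. Hence $\det\Gamma(\mathrm is)\ne0$ for almost every $s$, and Fubini's theorem completes the proof. □

**Proof of Theorem 2.1.** This was deduced from Theorem 2.2 in Section II. □

**Proof of Theorem 2.2.** In Model L, taking Fourier transforms gives

$$\sum_k\widehat\eta_k(Z'u)\prod_t\phi_k(u_t)=0\qquad\text{for all }u\in\mathbb R^T .$$

So the vector $(\widehat\eta_k(s))_k$ annihilates $V_T(s)$. By Lemma A.2 it vanishes on a dense set of $s$, and by continuity everywhere.

In Model S, integrate the statistic of Lemma A.3, which has polynomial growth, against the vanishing signed mixture. This gives $\int\alpha^j\sigma^q\,\mathrm d\eta_k=0$ for $q$ in an interval of positive numbers. The integral is analytic in $q>0$ and continuous at $q=0$, so it vanishes for all $q\ge0$. All moments of $\eta_k$ are therefore zero. As $|\eta_k|$ has an exponential moment, $\eta_k=0$. □

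**Proof of Theorem 2.3.** Start with the intercept design. Let $m\equiv2K$, so that $T=m-1$ in Model L and $T=m$ in Model S. Fix $1\le\rho_1<\dots<\rho_m\le2$, and take the error densities

$$f_k(w)\equiv\frac{(\rho_k+w)e^{-w}}{1+\rho_k},\qquad w>0,$$

which are rescaled Lindley (1958) densities. No two differ by location and scale: the endpoint of the support fixes the location, and the exponential decay rate fixes the scale. We normalize them at the end.

Write $y_t=a+\varepsilon_t/\lambda$, with $\lambda=1$ in Model L and $\lambda\in[1,\infty)$ in Model S. Let $\xi\equiv\lambda(y-a\iota)$, let $e_j$ be the $j$th elementary symmetric polynomial, and put

$$E_j\equiv e_j(\xi)\,e^{-e_1(\xi)}\,1\{\min_t\xi_t>0\}.$$

Given type $k$ and $(a,\lambda)$, the density of $y$ is $\lambda^T(1+\rho_k)^{-T}\sum_{j=0}^T\rho_k^{T-j}E_j$. The function $E_T$ is absolutely continuous in $a$, and

$$E_{T-1}=TE_T-\lambda^{-1}\partial_aE_T,\qquad E_1=-\lambda\,\partial_\lambda E_0 . \tag{B.8}$$

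*A vanishing signed mixture.* Let $\Pi(\rho)\equiv\prod_k(\rho-\rho_k)$, $R_+\equiv\sum_k\rho_k$, and $R_-\equiv\sum_k1/\rho_k$. Expanding the partial fractions of $1/\Pi$ at zero and at infinity gives

$$\sum_k\frac{\rho_k^j}{\Pi'(\rho_k)}=\begin{cases}-R_-/\Pi(0)&j=-2,\\-1/\Pi(0)&j=-1,\\0&0\le j\le m-2,\\1&j=m-1,\\R_+&j=m.\end{cases} \tag{B.9}$$

Let $q(a)\equiv e^{-|a|/4}$ and $G(a,\lambda)\equiv(T+R_-)q(a)+q'(a)/\lambda$. Let $U\equiv0$ in Model L. In Model S let

$$U(a,\lambda)\equiv-\lambda^{-R_+-1}\int_1^\lambda\ell^{R_+}G(a,\ell)\,\mathrm d\ell ,$$

so that $U(a,1)=0$ and $R_+U+G=-\partial_\lambda(\lambda U)$. Define

$$w_k\equiv\frac{U+G/\rho_k-q/\rho_k^2}{\Pi'(\rho_k)} .$$

Let $\eta_k$ have density $(1+\rho_k)^T\lambda^{-T}w_k$, with respect to $\mathrm da$ in Model L and $\mathrm da\,\mathrm d\lambda$ in Model S. These measures are finite, because $|w_k|$ is bounded by a multiple of $q$ and because $T\ge2$ in Model S.

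By (B.9), the density of $\sum_k\int P_{k,\vartheta}\,\mathrm d\eta_k$ is the integral of

$$\frac{qE_{T-1}-(Tq+q'/\lambda)E_T}{\Pi(0)}+\big[UE_1-\partial_\lambda(\lambda U)E_0\big].$$

By (B.8) and integration by parts, the first term integrates to zero over $a$. The second term is absent in Model L, and integrates to zero over $\lambda$ in Model S. The boundary terms vanish because $qE_T\to0$ as $|a|\to\infty$, because $U(a,1)=0$, and because $E_0$ decays exponentially in $\lambda$. So the signed mixture is zero.

*Signs.* Put $b\equiv T+R_-$. Then $(b-\frac14)q\le G\le(b+\frac14)q$. In Model L, $b\ge2$, and so $G-q/\rho_k\ge(b-\frac54)q>0$.

In Model S we have $b\ge3$, $|U|\le(b+\frac14)q/(R_++1)$, and $\rho_k/(R_++1)\le\frac12$. Hence

$$\rho_kU+G-q/\rho_k\ge\Big(\frac b2-\frac{11}8\Big)q>0 .$$

In both models $\eta_k$ therefore has the sign of $\Pi'(\rho_k)$, which alternates with $k$. The $K$ positive measures and the negatives of the other $K$ generate the same measure for $y$. Dividing by its total mass gives two $K$-type mixtures with no shape in common. The effects and $y$ have exponential moments, because $1/\lambda\le1$ and $q$ decays exponentially.

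*General $d$.* Append $d-1$ periods. In each, set the first regressor to zero and include a dummy for that period alone. With $\sigma\equiv1/\lambda\le1$ and $c_k\equiv\rho_k/(1+\rho_k)$, the Laplace transform of $\sigma\varepsilon_t$ is $(1+c_k\sigma s)/(1+\sigma s)^2$. Given $(k,a,\lambda)$, draw the new coefficients independently from the distribution with Laplace transform

$$\Big(\sigma+\frac{1-\sigma}{1+s}\Big)^2\frac1{1+c_k\sigma s}.$$

Each new outcome then has conditional Laplace transform $(1+s)^{-2}$. The new outcomes are thus i.i.d., independent of the old ones, and have the same distribution in both mixtures.

Finally, $\iota$ lies in the column space of $Z$. So the shapes can be normalized by a type-specific affine change of the effects. □

**Proof of Theorem 2.4.** Let $P_\mu=P_{\mu_0}$ and $n\equiv K+D$. Since $y$ has an exponential moment, so does $\mu$-almost every $P$.

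Consider the following countable family of statistics of $n$ measurements. In Model L, take $\exp(\mathrm iu'y)$ with $u\in\mathbb Q^n$. In Model S, take $\varphi_{Q,p}$ with $Q$ a monomial and $p>\deg Q$ rational. Let $\mathscr Z$ consist of those finite linear combinations whose conditional mean is zero for all $k\le K$ and all $\vartheta$. As $T\ge2n$, each $\varphi\in\mathscr Z$ satisfies

$$\int\Big|\int\varphi\,\mathrm dP^{\otimes n}\Big|^2\mathrm d\mu(P)=\mathbb E\big[\varphi(y_1,\dots,y_n)\overline{\varphi(y_{n+1},\dots,y_{2n})}\big]=0 .$$

The space $\mathscr Z$ has a countable basis. So, for $\mu$-almost every $P$, every element of $\mathscr Z$ has mean zero under $P^{\otimes n}$.

Take such a $P$, with an exponential moment and, in Model S, nondegenerate. Suppose that its normalized shape, $F_{K+1}$ say, is not among $F_1,\dots,F_K$. Apply the lemmata with $m=K+1$ and $n=m-1+D$ measurements.

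- In Model S, Lemma A.3 with a rational $p$ gives a statistic with conditional mean $\sigma^p1\{x=K+1\}$.
- In Model L, Lemma A.2 gives a rational $s$ with $V_n(s)=\mathbb C^m$. Rational frequencies are dense in the corresponding hyperplane, so they already span $V_n(s)$. This gives a statistic with conditional mean $e^{\mathrm is\alpha}1\{x=K+1\}$.

In both cases the statistic lies in $\mathscr Z$ and has nonzero mean under $P^{\otimes n}$, a contradiction.

Hence $\mu$ is carried by the $K$ original families and, in Model S, possibly by point masses. In Model L, Theorem 2.2 gives $\mu=\mu_0$.

In Model S, the part of $\mu$ on the $K$ families has effects with exponential moments, by the proof of Lemma A.1. The statistics of Lemma A.3 vanish when $y_1=y_2$, so the point masses contribute nothing to their means. The proof of Theorem 2.2 then shows that this part of $\mu$ equals $\mu_0$. It has total mass one, so $\mu=\mu_0$. □

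**Proof of Theorem 3.1.** The map $\mu\mapsto P_\mu$ is weakly continuous, and $\widehat P\to P_{\mu_0}$ weakly almost surely. On that event $P_{\widehat\mu}\to P_{\mu_0}$, and every limit point $\mu$ of $\widehat\mu$ satisfies $P_\mu=P_{\mu_0}$. Case (i) follows from compactness and Theorem 2.1.

In case (ii), the mean measures $\int P\,\mathrm d\widehat\mu(P)$ converge and so are tight. Given $\epsilon>0$, choose compact sets $C_j$, $j\ge1$, outside which they all have mass at most $\epsilon4^{-j}$. The set $\{P:P(C_j)\ge1-2^{-j}\text{ for all }j\}$ is compact. By Markov's inequality it has $\widehat\mu$-mass at least $1-\epsilon$. So the sequence $\widehat\mu$ is tight, and Theorem 2.4 identifies its limit. □

**Proof of Theorem 3.2.** Lemma A.4 gives the invertibility of $\Gamma$.

Since $2D\ge1+D$, Theorem 2.1 for one-type structures shows that the distributions of $y_C$ given $x=k$ are distinct. Their characteristic functions are real analytic, so the $\delta_k[g_0]$ are distinct for almost every $u_0$.

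In Model L, $\delta_k[g_1]$ is a real-analytic characteristic function in $s$. In Model S it is the boundary value at $p=\mathrm is$ of $\mathbb E[|y_1-y_2|^p\mid x=k]$, to which the argument in Lemma A.4 applies. In both cases it is nonzero for almost every $s$.

By (3.2), $\Sigma[g_0]\Sigma[1]^{-1}=\Gamma\,\mathrm{diag}[\delta_k[g_0]]\,\Gamma^{-1}$, so $b_k\gamma_l=0$ for $l\ne k$. With $\psi_k\equiv\mathbb E[\zeta\mid x=k]$, we get

$$b_k\Sigma[g]b_k^*=\omega_k\delta_k[g]\,|b_k\gamma_k|^2,\qquad b_k\mathbb E[\chi(y_A)]=\omega_k\psi_kb_k\gamma_k .$$

Conditional independence of the two halves of $y_C$ gives $|\delta_k[g_1]|^2=|\psi_k|^2\delta_k[g_2]$. These identities imply (3.3).

The eigenvalues are simple, and the denominators in (3.3) are nonzero. The estimators are therefore smooth functions of the real and imaginary parts of finitely many sample means with finite variance. The central limit theorem and the delta method complete the proof. □
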